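\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\Hc}{\mathscr{H}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\qq}{\bm{q}}
\newcommand{\pp}{\bm{p}}
\newcommand{\bigO}{\mathcal{O}}

\title{\bfseries Shadow Hamiltonians on Manifolds:\\ A Legendre Transform Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

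\begin{document}
\maketitle

\begin{abstract}
Discretizations of dissipative Hamiltonian systems are a source of optimization algorithms on manifolds. The main theorem of Fran\c ca, Barp, Girolami and Jordan asserts that a presymplectic integrator of order $r$ has a global shadow Hamiltonian, and that it follows the true time-varying energy within $\bigO(h^r)$ for exponentially long times. We show that the second assertion is false as printed, already for a damped harmonic oscillator, because it omits the error in the momentum conjugate to time. We prove the first assertion in full, and the second with this term restored, under the usual analyticity hypothesis. The proof is short and quotes no result from backward error analysis. It writes the shadow Hamiltonian as a Legendre transform of the discrete action, then applies Cauchy's inequality and Schwarz's lemma in the step size.
\end{abstract}

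\tableofcontents

\section{Introduction}

Consider the problem
\be
\min_{\qq\in\Q} f(\qq),
\ee
where $\Q$ is cut out of a manifold $\M$ by constraints. One way to solve it is to simulate a constrained mechanical system whose Hamiltonian $H(t,\qq,\pp)$ models friction through its dependence on time. Fran\c ca, Barp, Girolami and Jordan \cite{FBGJ}, building on \cite{FJV}, do this with \emph{presymplectic integrators}, which come from variational integrators on a phase space that includes time and its conjugate momentum $p_0$. Their main theorem \cite[Theorem~5]{FBGJ}, on which their rate-matching argument rests, makes two assertions about such a method $\phi_h$ of order $r$. One is that it has a globally defined shadow Hamiltonian
\be\label{claim1}
\Ht = H + h^rH_r + h^{r+1}H_{r+1} + \dotsm ,
\ee
understood as a formal series. The other is that, with $\varphi_t$ the true flow,
\be\label{claim2}
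H\circ\phi_h^\ell = H\circ\varphi_{t_\ell} + \bigO(h^r)
\qquad\text{for } t_\ell = h\ell = \bigO(h^re^{c/h}).
\ee

Our aim is a simple proof of this theorem, but the statement must first be corrected: \emph{Eq.~\eqref{claim2} is false in general}. The argument in \cite[Appendix~C.1]{FBGJ} takes $p_0$ to be integrated exactly, on the grounds that it does not act on the other variables. Those variables do act on $p_0$, however, and its error belongs in \eqref{claim2}. We prove the estimate with this term included. It reduces to \eqref{claim2} whenever the premise about $p_0$ holds.

The analytic work in \cite{FBGJ} is delegated to backward error analysis \cite{Neishtadt,BG,HL,Reich99}. In its textbook form \cite[Chapter~IX]{HLW}, that theory constructs a modified vector field recursively and shows by induction that it is locally Hamiltonian. It then bounds the coefficients on nested complex domains and compares a truncated flow with the method. Global existence of the Hamiltonian and the presence of constraints need further arguments \cite{Reich96,Hairer03}. For applications to time-dependent systems see \cite{MO,Colombo}.

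The simplest earlier treatment known to us is the discrete averaging of Gelfreich and Vieiro \cite{GV1,GV2,GV3}. They replace the nested domains by finite differences along an orbit and the maximum principle in a complex parameter, and we borrow this device. Their symplectic version \cite[Secs.~4 and~5]{GV1} works in canonical coordinates. It still needs an inductive interpolation lemma, a separate proof that the formal field is Hamiltonian, and estimates on flows. These yield an exponentially accurate interpolating flow, which \eqref{claim1} and \eqref{claim2} do not call for.

We instead estimate a single scalar, a discrete version of $H=p_i\dot q^i-L$. A symmetrized form of this expression was used by Skeel and Hardy \cite{SH} to evaluate shadow energies of splitting methods in Euclidean space. Moan and Niesen \cite{MN} bounded its error, taking the theorems of backward error analysis as input. The formal logarithm of a near-identity map is classical, as is the relation between a Hamiltonian and its action \cite[Chapter~9]{MS}. Our observation is that this expression can be used to \emph{prove} the existence and conservation of the shadow Hamiltonian.

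The contributions are the following:
\begin{itemize}
\item A closed formula for \eqref{claim1}, valid on any manifold and under constraints, and verified by one use of Cartan's formula.
\item A proof of the corrected form of \eqref{claim2} with no recursion for the coefficients, no Poincar\'e lemma, no sequence of shrinking domains and no estimate on any flow.
\item A counterexample to \eqref{claim2} that uses the system and the integrator proposed in \cite{FBGJ}.
\end{itemize}

Sec.~\ref{sec:general} states the theorem, and Sec.~\ref{sec:rattle} treats dissipative RATTLE and the counterexample. Complete proofs are in the Appendix. The proof of the theorem is Appendix~\ref{sec:shadow} alone.

\textit{Notation.} Repeated upper and lower indices are summed. We write $i_X$ for the interior product, $\Lie_X=d\,i_X+i_X\,d$ for the Lie derivative, and $|\cdot|$ for the maximum norm. The letter $\Delta$ is reserved for a forward difference.

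\section{General Framework}
\label{sec:general}

\subsection{Constrained systems and their symplectification}

Consider the system with total Hamiltonian $H+\lambda^a\psi_a$ and constraints $\psi_a(t,\qq,\pp)=0$. As in \cite{FBGJ}, the multipliers are assumed to be uniquely determined. The motion takes place on the submanifold $\N\subset\mathbb{R}\times T^*\M$ of points $x=(t,\qq,\pp)$ that obey the constraints, including the hidden ones. On $\Sigma\equiv\N\times\mathbb{R}$, with last coordinate $p_0$, let
\be
\theta\equiv p_i\,dq^i,\qquad \Theta\equiv\theta+p_0\,dt,\qquad
\Omega\equiv-d\Theta,\qquad \Hc\equiv H+p_0 .
\ee
Each $\psi_a$ vanishes on $\Sigma$, so the vector field $V$ of the extended system satisfies
\be\label{hamV}
i_V\Omega=d\Hc\quad\text{on }\Sigma .
\ee
In particular $V$ conserves $\Hc$. We use no other property of the constraints.

\subsection{Presymplectic integrators}

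The following spells out Definition~3 and Assumption~4 of \cite{FBGJ}.

\begin{definition}\label{def}
A (variational) \emph{presymplectic integrator of order} $r\ge1$ is the first component of a smooth family of maps of $\Sigma$, defined near $h=0$,
\be
\Phi_h(x,p_0)=\big(\phi_h(x),\,p_0-W_h\big),\qquad t\circ\phi_h=t+h,
\ee
that agrees with the time-$h$ flow of $V$ up to $\bigO(h^{r+1})$ and satisfies
\be\label{exact}
\Phi_h^*\Theta-\Theta=dS_h
\ee
for a smooth family of functions with $S_0=0$.
\end{definition}

For a variational integrator \cite{MW}, $S_h$ is the discrete Lagrangian $L_d(t,\qq,\qq')$ of the step. Indeed, \eqref{exact} restates $\pp=-\partial_{\qq}L_d$, $\pp'=\partial_{\qq'}L_d$ and $W_h=-\partial_tL_d$, up to constraint forces. The left side of \eqref{exact} is $\phi_h^*\theta-\theta-W_h\,dt$, which has no $dp_0$ component. Hence $S_h$, and then $W_h$, are functions of $x$ alone. One can regard $W_h$ as the method's approximation of the work done on the system in one step.

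No regularity hypothesis is listed in \cite[Theorem~5]{FBGJ}, but its exponential time scale is taken from \cite{BG}, which requires analyticity and uniform bounds (see also \cite[Theorem~3.1]{FJV}). We state these explicitly.

\begin{assumption}\label{assump}
We are given a set $K\subset\N$ and a constant $M\ge1$. Each point of $K$ is the center of a chart $\xi$ onto the cube $|\xi|<2$, with $\theta=\theta_\mu d\xi^\mu$, in which $\phi_h$, $H$, $S_h$, $W_h$ and $\theta_\mu$ extend holomorphically to complex $|\xi|<1$, $|h|<1/M$, and satisfy there
\be\label{bounds}
|\phi_h(\xi)-\xi|\le M|h|,\qquad |H|,\ |S_h|,\ |W_h|,\ \textstyle\sum_\mu|\theta_\mu|\ \le M .
\ee
\end{assumption}

For real analytic data this holds on every compact $K$, as one sees by translating and rescaling finitely many charts. It also allows $K$ to be unbounded in time (Proposition~\ref{prop_unif}).

Write $(x_\ell,p_{0,\ell})\equiv\Phi_h^\ell(x_0,p_{0,0})$, and let $(\varphi_t(x_0),p_0(t))$ be the true solution with the same initial value.

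\begin{theorem}\label{thm}
Let $\phi_h$ be a presymplectic integrator of order $r$.
\begin{enumerate}
\item[(i)] There are smooth functions $H_r,H_{r+1},\dotsc$, defined on all of $\N$, such that \eqref{claim1} is a shadow Hamiltonian. That is, as formal series in $h$, we have $\Phi_h^*=e^{\Lie_X}$ for a vector field $X$ with $i_X\Omega=h\,d(p_0+\Ht)$.
\item[(ii)] Under Assumption~\ref{assump} there are $c,C>0$, depending only on $M$ and $r$, such that for $0<h\le c$ and $x_0,\dotsc,x_\ell\in K$,
\be\label{balance}
\Big|H(x_\ell)-H(x_0)-\sum_{k<\ell}W_h(x_k)\Big|\le C\big(h^r+t_\ell\,e^{-c/h}\big).
\ee
\item[(iii)] If moreover $t_\ell=\bigO(h^re^{c/h})$ and the true solution exists up to $t_\ell$, then
\be\label{corrected}
H(x_\ell)=H(\varphi_{t_\ell}(x_0))-\big[p_{0,\ell}-p_0(t_\ell)\big]+\bigO(h^r).
\ee
Thus \eqref{claim2} holds if and only if $p_{0,\ell}-p_0(t_\ell)=\bigO(h^r)$.
\end{enumerate}
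\end{theorem}

\begin{proof}[Proof sketch]
Put $\Delta=\Phi_h^*-1$. Then $\log(1+\Delta)$ is a Lie derivative $\Lie_X$, and Cartan's formula shows that
\[
\Theta(X)-\frac{\log(1+\Delta)}{\Delta}\,S_h
\]
is a Hamiltonian for $X$. Its $j$th Taylor coefficient involves only $j$ steps of the method, which stay in one chart for complex $h$ of size $1/j$. Cauchy's inequality bounds this coefficient, and Schwarz's lemma bounds the effect of truncating the series. The complete proof is in Appendix~\ref{sec:shadow}.
\end{proof}

If neither the system nor its discrete Lagrangian depends on time, then $p_0$ is constant along both solutions. In that case \eqref{corrected} is the classical long-time energy estimate of \cite{BG} for variational integrators, here on manifolds and with constraints.

\section{Dissipative RATTLE and a Counterexample}
\label{sec:rattle}

For optimization, \cite{FBGJ} takes a Euclidean ambient space, a constant matrix $g\succ0$, constraints $\bm\psi(\qq)=\bm0$ with Jacobian $\Jac$ of full rank, and
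\be\label{CK}
H=\tfrac12e^{-\eta(t)}g^{ij}p_ip_j+e^{\eta(t)}f(\qq).
\ee
Here $\N=\mathbb{R}\times Z$ with $Z\equiv\{\bm\psi(\qq)=\bm0,\ \Jac(\qq)g^{-1}\pp=\bm0\}$. Put $t'=t+h$ and $\kappa=\frac h2(e^{-\eta(t)}+e^{-\eta(t')})$. RATTLE, which has order two \cite[Sec.~VII.1]{HLW}, applied to $\Hc$ gives the method of \cite[Appendix~F.1]{FBGJ}:
\begin{subequations}\label{rattle}
\begin{align}
\bar\pp&=\pp-\tfrac h2e^{\eta(t)}\nabla f(\qq)-\Jac(\qq)^T\bm\Lambda,\\
\qq'&=\qq+\kappa\,g^{-1}\bar\pp,\\
\pp'&=\bar\pp-\tfrac h2e^{\eta(t')}\nabla f(\qq')-\Jac(\qq')^T\bm\Lambda',\\
W_h&=\tfrac h2\big[\partial_tH(t,\qq,\bar\pp)+\partial_tH(t',\qq',\bar\pp)\big].\label{rattleW}
\end{align}
\end{subequations}
The multipliers are fixed by $(\qq',\pp')\in Z$. Although \eqref{CK} contains a growing exponential, Theorem~\ref{thm} applies along orbits that converge fast enough to compensate for it.

\begin{proposition}\label{prop_unif}
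The method \eqref{rattle} satisfies Definition~\ref{def} with $r=2$. Suppose $f$ and $\bm\psi$ are real analytic, $\eta=\gamma t$ with $\gamma>0$, and $\qq_\star$ is a critical point of $f|_\Q$ with $f(\qq_\star)=0$. Then, for every $E>0$, Assumption~\ref{assump} holds on
\be
K_E\equiv\big\{x\in\N:\ t\ge0,\ \ e^{\gamma t}|\qq-\qq_\star|^2+e^{-\gamma t}|\pp|^2\le E\big\}.
\ee
\end{proposition}

\begin{proof}[Proof sketch]
The functions $H$, $S_h$ and $W_h$ vanish to second order at the equilibrium, so charts of size $e^{-\gamma t/2}$ absorb the factor $e^{\gamma t}$. See Appendix~\ref{sec:unif}.
\end{proof}

Even in this setting, the bracket in \eqref{corrected} cannot be dropped.

\begin{proposition}\label{prop_counter}
Take $\Q=\mathbb{R}$, $g=1$, $f(q)=q^2$, $\eta=2t$ and $x_0=(0,0,1)$. There are constants $E,h_0,\tau_0>0$ such that, for $0<h\le h_0$, the true orbit and the orbit of \eqref{rattle} stay in $K_E$ forever, and yet
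\be\label{lower}
\max_{t_\ell\le\tau}\big|H(x_\ell)-H(\varphi_{t_\ell}(x_0))\big|\ge\tfrac14\tau h^2
\qquad\text{for }\tau_0\le\tau\le h^{-2}.
\ee
Hence \eqref{claim2} fails on every time horizon that tends to infinity as $h\to0$.
\end{proposition}

\begin{proof}[Proof sketch]
Along both orbits $H$ oscillates with an amplitude of order one, at frequencies that differ by $h^2+\bigO(h^4)$. See Appendix~\ref{sec:counter}.
\end{proof}

The example refutes the error estimate, not the usefulness of the algorithm, since $f=\bigO(e^{-2t})$ along both orbits.

A variant shows that uniform bounds are needed even for \eqref{balance}. Replacing $f$ by $q^2+1$ leaves the orbit unchanged. By \eqref{rattleW}, it adds $(1-h\coth h)(e^{2t_\ell}-1)$ to the expression estimated in \eqref{balance}, and this is of order one by the time $\log(1/h)$.

\section{Conclusion}

A presymplectic integrator has a global shadow Hamiltonian, given by a Legendre transform of its action. Under Assumption~\ref{assump}, the change in energy matches the work \emph{along the numerical orbit} for exponentially long times. It need not match the work along the true orbit. We have therefore proved Theorem~5 of \cite{FBGJ} in the corrected form \eqref{corrected}, and disproved its printed form. Arguments that use \eqref{claim2}, such as the proof of \cite[Corollary~6]{FBGJ}, need a separate bound on the error in $p_0$.

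\appendix

\section{Shadow Property: Proof of Theorem~\ref{thm}}
\label{sec:shadow}

\subsection{The Legendre transform}

In this subsection we work with formal power series in $h$ whose coefficients are smooth differential forms on $\Sigma$. Let $U$ be the Taylor expansion of $\Phi_h^*$, and put $\Delta\equiv U-1$. Since $\Phi_0$ is the identity, $\Delta$ raises the order in $h$. We can thus define
\be
B\equiv\sum_{k\ge1}\frac{(-\Delta)^{k-1}}{k},\qquad
D\equiv B\Delta=\log U,\qquad
U^s\equiv\sum_{k\ge0}\binom sk\Delta^k=e^{sD},
\ee
and all these operators commute with $d$.

The identity $U^s(\alpha\wedge\beta)=U^s\alpha\wedge U^s\beta$ holds for $s=0,1,2,\dotsc$. At each order in $h$ both sides are polynomials in $s$, so it holds for all $s$. Differentiating at $s=0$ shows that $D$ is a derivation. A derivation that preserves degree and commutes with $d$ is a Lie derivative, so $D=\Lie_X$ for a formal vector field $X$. Taking logarithms in $U=e^{h\Lie_V}+\bigO(h^{r+1})$ gives $X=hV+\bigO(h^{r+1})$. Also $dt(X)=Dt=h$, because $\Delta t=h$ and $\Delta^2t=0$.

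Now define
\be\label{G}
G\equiv\Theta(X)-BS_h .
\ee
By \eqref{exact} we have $d(BS_h)=B\Delta\Theta=\Lie_X\Theta$, and Cartan's formula gives
\be\label{dG}
dG=d\,i_X\Theta-\Lie_X\Theta=i_X\Omega .
\ee
It follows that $DG=\Omega(X,X)=0$, and so $UG=G$.

Since $dt(X)=h$, and since $\phi_h$ and $S_h$ do not involve $p_0$, we can write
\be
G=hp_0+\theta(X)-BS_h=hp_0+\sum_{j\ge1}h^jG_j
\ee
with each $G_j$ a smooth function on all of $\N$. By \eqref{hamV} and \eqref{dG}, $dG=h\,d\Hc+\bigO(h^{r+1})$. Hence $G_1-H,G_2,\dotsc,G_r$ are locally constant, and discarding them changes neither $dG$ nor $\Delta G$. With $H_j\equiv G_{j+1}$ for $j\ge r$, what remains of $G$ is $h(p_0+\Ht)$. So \eqref{dG} proves (i), and $UG=G$ becomes the formal identity
\be\label{formal}
\Ht\circ\phi_h-\Ht=W_h .
\ee

\subsection{Size of the coefficients}

Fix a chart from Assumption~\ref{assump}, in which $\theta(X)=\theta_\mu D\xi^\mu$. Both $\Delta^k\xi^\mu$ and $\Delta^{k-1}S_h$ are $\bigO(h^k)$. Therefore $G_j$ is the coefficient of $h^j$ in the finite sum
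\be\label{finite}
\sum_{k=1}^j\frac{(-1)^{k-1}}{k}\Big(\theta_\mu\,\Delta^k\xi^\mu-\Delta^{k-1}S_h\Big),
\qquad
\Delta^ku=\sum_{i=0}^k(-1)^{k-i}\binom ki\,u\circ\phi_h^i ,
\ee
which we now read as an actual function of $(h,\xi)$.

For complex $|\xi|<1/2$ and $|h|\le1/(4Mj)$, each step moves a point by at most $1/(4j)$, so the first $j$ iterates stay in $|\xi|<3/4$. The sum \eqref{finite} is thus holomorphic there, and bounded by $\sum_{k\le j}(2^k+2^{k-1})M\le3M2^j$. By Cauchy's inequality in $h$, the function $G_j$ is holomorphic on $|\xi|<1/2$ with $|G_j|\le3M(8Mj)^j$. Since $(j+1)^{j+1}\le(4j)^j$, we get
\be\label{gevrey}
|H_j|\le(Aj)^j\quad\text{on }|\xi|<1/2,\qquad A\equiv768M^3 .
\ee

\subsection{Truncation}

Let $c\equiv1/(4eA)$ and fix $0<h\le c$. Put $n\equiv\lfloor2c/h\rfloor$ and $\rho\equiv1/(2An)$, so that $h/\rho\le1/e$. For $x\in K$ and a complex step size $w$, define in the chart centered at $x$
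\be
\Ht^{[n]}_w\equiv H+\sum_{r\le j\le n}w^jH_j,\qquad
R(w)\equiv\Ht^{[n]}_w(\phi_w(x))-\Ht^{[n]}_w(x)-W_w(x).
\ee
For $|w|\le\rho$, the point $\phi_w(x)$ lies in $|\xi|\le M\rho<1/2$, and \eqref{gevrey} gives $|w^jH_j|\le2^{-j}$ for $j\le n$. So $R$ is holomorphic on this disk, with $|R|\le2(M+1)+M\le5M$. By \eqref{formal}, $R(w)=\bigO(w^{n+1})$. Schwarz's lemma now yields
\be\label{step}
|R(h)|\le5M(h/\rho)^{n+1}\le5Me^{-2c/h}\le(5M/c)\,h\,e^{-c/h}.
\ee
Moreover, $Ajh\le1/2$ for $j\le n$, so on $K$
\be\label{close}
\big|\Ht^{[n]}_h-H\big|\le\sum_{r\le j\le n}(Ajh)^j\le h^rA^r\sum_{j\ge r}j^r2^{r-j}.
\ee
The function $\Ht^{[n]}_h$ is defined on all of $\N$, independently of charts. Hence the quantities $R(h)$ at $x=x_0,\dotsc,x_{\ell-1}$ telescope. Summing \eqref{step}, and using \eqref{close} at $x_0$ and $x_\ell$, proves (ii).

Finally, $\sum_{k<\ell}W_h(x_k)=p_{0,0}-p_{0,\ell}$, while conservation of $\Hc$ along the true flow gives $H(x_0)+p_{0,0}=H(\varphi_{t_\ell}(x_0))+p_0(t_\ell)$. Substituting both into \eqref{balance} proves (iii). \qed

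\section{Details for Dissipative RATTLE}

\subsection{Proof of Proposition~\ref{prop_unif}}
\label{sec:unif}

\begin{proof}
On $\N$, the equation $\bm\psi(\qq+\kappa g^{-1}\bar\pp)/\kappa=\bm0$ extends to $h=0$, where it reads $\Jac g^{-1}\Jac^T\bm\Lambda=\bm0$. This matrix is invertible, and $\bm\Lambda'$ solves a linear system with the same matrix evaluated at $\qq'$. By the implicit function theorem the step is smooth in $(h,x)$ near $h=0$, and analytic if the data are.

Let $T\equiv\frac12\bar\pp\cdot g^{-1}\bar\pp$. The constraint forces annihilate $d\qq$ and $d\qq'$, so
\be
\pp'\cdot d\qq'-\pp\cdot d\qq
=\bar\pp\cdot d(\kappa g^{-1}\bar\pp)-\tfrac h2\big[e^{\eta(t)}df(\qq)+e^{\eta(t')}df(\qq')\big].
\ee
The first term on the right is $d(\kappa T)+T\,d\kappa$. The right side therefore equals $dS_h+W_h\,dt$, with $W_h$ as in \eqref{rattleW} and
\be
S_h=\kappa T-\tfrac h2\big[e^{\eta(t)}f(\qq)+e^{\eta(t')}f(\qq')\big].
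\ee
This is \eqref{exact}.

The part of $K_E$ over a bounded time interval is relatively compact, so it remains to find charts at late times. Let $\zeta$ be analytic coordinates for the point $(\qq,e^{-\gamma t}\pp)\in Z$, centered at $(\qq_\star,\bm0)$. In these variables \eqref{rattle} reads $(t,\zeta)\mapsto(t+h,\chi_h(\zeta))$, with $\chi_h$ analytic and independent of $t$. Since $\nabla f(\qq_\star)$ is in the range of $\Jac(\qq_\star)^T$, at $\zeta=0$ we have $\bar\pp=\bm0$ and $\chi_h(0)=0$. Thus, for small complex $(h,\zeta)$,
\be
\chi_h(\zeta)-\zeta=\bigO(|h||\zeta|),\qquad e^{-\gamma t}\bar\pp=\bigO(|\zeta|),\qquad f=\bigO(|\zeta|^2).
\ee
Consequently $H$, $S_h$ and $W_h$ have the form $e^{\gamma t}\bigO(|\zeta|^2)$, and $\theta=e^{\gamma t}\bigO(|\zeta|)\,d\zeta$.

Given $(t_c,\zeta_c)\in K_E$ with $t_c$ large, put $\epsilon=e^{-\gamma t_c/2}$ and use the chart $\xi=(t-t_c,(\zeta-\zeta_c)/\epsilon)$. For complex $|\xi|<2$ we have $|\zeta|=\bigO(\epsilon)$ and $|e^{\gamma t}|=\bigO(\epsilon^{-2})$, and $d\zeta$ contributes a factor $\epsilon$. All the bounds \eqref{bounds} follow, with $M$ independent of the point.
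\end{proof}

\subsection{Proof of Proposition~\ref{prop_counter}}
\label{sec:counter}

\begin{proof}
Let $u=e^tq$ and $v=e^{-t}p$. Then $H=u^2+v^2/2$, and the equations of motion are $\dot u=u+v$, $\dot v=-2u-v$. The solution starting at $(0,1)$ is
\be\label{true}
(u,v)=(\sin t,\ \cos t-\sin t),\qquad H=1-\tfrac1{\sqrt2}\sin(2t+\tfrac\pi4).
\ee
With $b=h\cosh h$, the method \eqref{rattle} becomes $u'=e^hu+b(v-hu)$, $v'=e^{-h}(v-hu)-hu'$. Its matrix
\be
\mathsf L=\begin{pmatrix}e^h-hb&b\\(h^2-2)b&e^{-h}-hb\end{pmatrix}
\ee
has determinant one and half-trace $(1-h^2)\cosh h=\cos h-h^4/2+\bigO(h^6)$. The half-trace is therefore $\cos\nu h$, with $\nu=1+h^2/2+\bigO(h^4)$. By the Cayley--Hamilton theorem,
\be
\mathsf L^\ell=\cos(\nu t_\ell)\,I+\frac{\sin\nu t_\ell}{\sin\nu h}\,\big(\mathsf L-\cos(\nu h)\,I\big).
\ee
The second column of $\mathsf L-\cos(\nu h)I$ is $(b,-\sinh h)^T$. Hence, uniformly in $\ell$,
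\be
(u_\ell,v_\ell)=(\sin\nu t_\ell,\ \cos\nu t_\ell-\sin\nu t_\ell)+\bigO(h^2).
\ee
Both orbits thus remain in a fixed set $K_E=\{t\ge0,\ u^2+v^2\le E\}$. Comparing with \eqref{true} gives, again uniformly in $\ell$,
\be\label{beat}
H(x_\ell)-H(\varphi_{t_\ell}(x_0))
=-\sqrt2\,\sin\big((\nu-1)t_\ell\big)\cos\big((\nu+1)t_\ell+\tfrac\pi4\big)+\bigO(h^2).
\ee
Let $2\le\tau\le h^{-2}$ with $h$ small. The interval $[\tau-2,\tau]$ is longer than half a period of the cosine, so it contains a grid point $t_\ell$ at which the cosine has modulus at least $1/\sqrt2$. At that point the sine is at least $h^2t_\ell/3$. So \eqref{beat} has modulus at least $h^2(\tau-2)/3-\bigO(h^2)$, which exceeds $\tau h^2/4$ once $\tau$ is larger than an absolute constant $\tau_0$.
\end{proof}

\end{document}
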